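# Implicit bias of shallow ReLU networks for square loss: minimum norm requires orthogonal inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow from a small initialisation is often expected to select the interpolating network of minimum norm. Boursier, Pillaud-Vivien and Flammarion proved this for one-hidden layer ReLU networks with orthogonal inputs. This article proves the converse. For every family of at least five linearly independent unit inputs that is not orthogonal, the minimum norm is missed on an open set of labels. Two further results describe what holds in general. On every dataset, the flow converges and its norm is at most a constant times the minimum, with a constant that depends on neither the labels nor the width. On linearly independent inputs with positive labels, it learns a convex function, whatever the target.

## 1 Introduction

An overparameterised network can fit its training set in many ways, and its predictions depend on which one the optimiser returns. The main candidate at small initialisation is the interpolator of minimum $\ell_2$ parameter norm, which also has minimum variation norm. This description would bring generalisation guarantees (Bach, 2017), and it has counterparts for diagonal linear networks (Woodworth et al., 2020) and classification (Chizat and Bach, 2020). Boursier et al. (2022) established it for ReLU regression with orthonormal inputs and almost all labels, and conjectured that it extends further. We determine to which linearly independent inputs their theorem extends. From five inputs on, it extends to no others.

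**Orthogonal and nearly orthogonal inputs.** Town et al. (2026) show that, on orthogonal inputs, logarithmic width gives the minimum norm up to a constant factor. Dana et al. (2025) prove convergence to zero loss for weakly correlated inputs. Lai et al. (2026) train one or two neurons with fixed output weights on high dimensional data, and bound the distance to the minimum norm solution from both sides. These works leave open whether wide networks with both layers trained minimise the norm exactly near orthogonality.

**Counterexamples to norm minimisation.** Vardi and Shamir (2021) show that no regulariser describes a single ReLU neuron exactly, although the norm does up to a factor two. Chistikov et al. (2023) refute the unrestricted conjecture with inputs strongly correlated to a teacher neuron. Boursier and Flammarion (2024) give three-point datasets on which arbitrarily wide networks do not interpolate. Each of these constructions chooses the inputs. In our main result they are given, and only the labels are chosen.

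**Dynamics of training.** Small neurons align before they grow (Maennel et al., 2018), and new components are added greedily, which separates gradient flow from norm minimisation in matrix factorisation (Li et al., 2021). We use this greedy effect, but cannot follow trajectories explicitly on arbitrary inputs. We control them instead by the length argument of Łojasiewicz and Kurdyka (see Kurdyka, 1998). Its usual applications to ReLU networks assume a bounded trajectory (Eberle et al., 2021). Our inequality is global, and uniform in the width and the labels.

### 1.1 Main contributions

- We prove that, among families of at least five linearly independent unit inputs, the minimum norm bias characterises orthogonality (Theorem 1).
- For every dataset, we prove convergence of the parameters and a width-independent bound on their norm (Theorem 2).
- For independent inputs and positive labels, we prove an implicit bias towards convex functions (Theorem 3). It can cost an arbitrarily large factor in norm, and it can prevent learning.

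### 1.2 Notations

The matrix $X$ has rows $x_1,\dots,x_n$, and $K=XX^\top$. The vectors $e_k$ form the canonical basis of $\mathbb R^n$, and $\mathbf 1_S=\sum_{k\in S}e_k$. Norms are Euclidean or operator norms. The ReLU $\sigma(z)=\max(z,0)$ acts entrywise, and $\partial\sigma(z)$ is $\{0\}$, $[0,1]$ or $\{1\}$ for $z<0$, $z=0$ or $z>0$. Positive constants $c,C$ depend only on the inputs and may change between lines. Proofs are in the Appendix.

## 2 Setup and preliminaries

### 2.1 One-hidden layer neural network and training loss

**Model.** Given inputs $x_k\in\mathbb R^d$ and labels $y\in\mathbb R^n$, let
$$h_\theta(x)=\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad L(\theta)=\frac12\sum_{k=1}^n(h_\theta(x_k)-y_k)^2 .$$
We write $h_k=h_\theta(x_k)$, $r=y-h$ and $z_{jk}=\langle w_j,x_k\rangle$. Neuron $j$ is *active* on $x_k$ if $z_{jk}>0$. The minimum norm is
$$R(y)=\inf\{\tfrac12\|\theta\|^2:\ m\ge1,\ L(\theta)=0\}.$$
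When it is finite, it is attained at every width $m\ge n$, by Carathéodory's theorem.

**Gradient flow.** A gradient flow is a locally absolutely continuous curve that satisfies, almost everywhere,
$$\dot a_j=\langle D_j,w_j\rangle,\qquad \dot w_j=a_jD_j,\qquad D_j=\sum_k\tau_{jk}r_kx_k,\quad \tau_{jk}\in\partial\sigma(z_{jk}).\tag{1}$$
This includes all Clarke flows and all flows with the convention $\sigma'(0)=0$. Solutions exist (Filippov, 1988), and they are global because the loss decreases. They need not be unique. Our results hold for all of them.

### 2.2 Preliminary properties and initialisation

We start from $\theta^0=\lambda\bar\theta$, with $\bar a_j=s_j\|\bar w_j\|\ne0$ and $s_j=\pm1$. Neuron $j$ is *positive* or *negative* according to $s_j$. Probabilities refer to independent $\bar w_j\sim\mathcal N(0,I_d)$ and uniform signs. The next lemma is standard (see Du et al., 2018).

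**Lemma 1.** *At all times $a_j=s_j\|w_j\|\neq0$. With $\mathsf w_j=w_j/\|w_j\|$, almost everywhere,*
$$\frac{d}{dt}\ln|a_j|=s_j\langle r,\sigma(X\mathsf w_j)\rangle,\qquad \frac{d}{dt}L(\theta^t)=-\|\dot\theta\|^2.$$

We call $\frac{d}{dt}\ln|a_j|$ the *growth rate* of neuron $j$, and put $N=\frac12\|\theta\|^2=\sum_ja_j^2$.

For linearly independent inputs, decompose $w=\sum_k\alpha_k(w)x_k+w^\perp$ with $Xw^\perp=0$. Such coordinates are also used by Lai et al. (2026). The part $w_j^\perp$ is constant in time, and $\alpha_{jk}=\alpha_k(w_j)$ satisfies
$$\dot\alpha_{jk}=a_j\tau_{jk}r_k.\tag{2}$$
The following bound is close to one of Dana et al. (2025).

**Lemma 2.** *For linearly independent inputs and every $k$,*
$$\|\dot\theta\|^2\ \ge\ c\,r_k^2\sum_{j:\,z_{jk}>0}a_j^2\ \ge\ c\,r_k^2|h_k| .$$
*In particular, at the limit of a flow, each $h_k$ equals $y_k$ or $0$.*

## 3 Convergence and implicit bias characterisation

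### 3.1 Main results

Theorem 1 of Boursier et al. (2022) assumes orthonormal inputs, and nonzero labels whose positive and negative parts have different norms. It also assumes that, for each sign, some neuron of that sign starts with $z_{jk}\ge0$ on all samples whose label has that sign. It concludes that, for small $\lambda$, the flow with $\sigma'(0)=0$ almost surely converges to an interpolator, and that this interpolator tends to one of minimum norm as $\lambda\to0$. Here is the converse.

**Theorem 1.** *Let $x_1,\dots,x_n$, with $n\ge5$, be linearly independent unit vectors that are not pairwise orthogonal. There are non-empty open sets $\mathcal Y_\varepsilon\subset\mathbb R^n$, depending only on the inputs and $\varepsilon>0$, with the following property.*

*For every width $m$, with probability at least $1-(7/8)^m$ over $\bar\theta$, there is $\varepsilon^*>0$ such that, for all $\varepsilon<\varepsilon^*$, all small enough $\lambda$ and all $y\in\mathcal Y_\varepsilon$, the limit $\theta^\infty$ of every gradient flow satisfies*
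$$L(\theta^\infty)\ge\varepsilon^4/2\qquad\text{or}\qquad \tfrac12\|\theta^\infty\|^2>R(y)+\varepsilon^2 .$$

*If $\|K-I\|\le1/3$, or if no two inputs form an acute angle, then $\varepsilon^*$ depends only on the inputs. In the former case $n\ge2$ suffices.*

An approximate bound survives on every dataset.

**Theorem 2.** *For arbitrary inputs there is $C$ such that, for all widths, labels and balanced initialisations, every gradient flow satisfies*
$$\int_s^t\|\dot\theta\|\le C\big(L(\theta^s)-L(\theta^t)\big)^{1/4}\qquad(0\le s\le t).\tag{3}$$
*Hence every flow converges, and $\limsup_{\lambda\to0}\sup_t\frac12\|\theta^t\|^2\le C\,R(y)$.*

The last result identifies a bias that does not depend on the angles between the inputs.

**Theorem 3.** *Suppose that the inputs are linearly independent and all labels are positive. Then every negative neuron satisfies, at all times,*
$$|a_j^t|\le|a_j^0|\exp\Big(C\,L(\theta^0)^{1/4}\big/\min_k\sqrt{y_k}\Big).$$
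*Thus, as $\lambda\to0$, $h_{\theta^t}(x)$ is a convex function of $x$ up to an error $O(\lambda^2\|x\|)$, uniformly in time.*

**Sketch of proof.** We first show that the flow can be slow only when the loss is near one of finitely many values, whose number does not depend on the width. This gives (3).

By Lemma 2, the residual of a sample with a large prediction is bounded by the speed of the flow, so it is integrable in time. For positive labels, negative neurons grow only through such residuals. This gives Theorem 3.

For Theorem 1, we take one or two labels close to $1$ and the others of size at most $2\varepsilon$. The large labels are fitted first, and their residuals then have integral $O(\sqrt\varepsilon)$. By (2), neurons that grow later have almost no component along the corresponding inputs. On the other hand, every non-orthogonal family admits small labels for which optimality requires components that the late neurons cannot acquire.

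### 3.2 Discussion

**On the implicit bias.** The event in Theorem 1 only asks for a positive neuron that is initially active on one or two prescribed inputs with positive labels. It follows almost surely from the initialisation assumption of Boursier et al. (2022), and our labels satisfy their other assumption for small $\varepsilon$. So, for $n\ge5$ independent unit inputs, their statement is true if and only if the inputs are orthogonal.

**High dimensional inputs.** Orthogonality is usually meant as a model of high dimension. Uniform random unit vectors with $d/n$ large satisfy $0<\|K-I\|\le1/3$ with high probability. For them, one open set of labels defeats exact norm minimisation however large the width.

**Limitations.** Theorem 1 does not treat linearly dependent inputs. For $n\le4$, its proof omits only families in which every angle is $90^\circ$ or at least $120^\circ$. The labels it uses are unbalanced and the gap it certifies is small; Section 5 gives large gaps on particular inputs. We do not optimise the constant in (3), whose proof counts activation patterns. Theorem 2 does not assert zero loss, which can fail (Boursier and Flammarion, 2024).

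## 4 Fine dynamics description: early and late neurons

### 4.1 Additional notations

Here the inputs are as in Theorem 1. The function $R$ is the norm whose unit ball is the convex hull of $\{\pm\sigma(Xw):\|w\|=1\}$. Call $\mu\in\mathbb R^n$ *feasible* if $|\langle\mu,\sigma(Xw)\rangle|\le\|w\|$ for all $w$. The feasible set is compact, and by duality $R(y)$ is the maximum of $\langle\mu,y\rangle$ over it.

We distinguish four cases. Each specifies a set $S$ and a vector $y^\varepsilon$, and we put
$$\mathcal Y_\varepsilon=y^\varepsilon+(-2\varepsilon^2,-\varepsilon^2)^n .$$

**Acute cases.** Suppose, after relabelling, that $x_1$ forms an acute angle with another input, and take $S=\{1\}$. Let $\sum_{k\ge2}\beta_kx_k$ be the projection of $x_1$ onto the convex cone generated by the other inputs. Set $\beta_1=0$ and
$$p=x_1-\sum_k\beta_kx_k,\qquad B=\{k:\beta_k>0\},\qquad \mu^\gamma=\frac{e_1-\gamma\beta}{\|p\|}.$$
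Then $p\ne0$, $B\neq\emptyset$, $\sigma(Xp)=\|p\|^2e_1$, and $\langle p,x_k\rangle=0$ for $k\in B$. Subadditivity of $\sigma$ gives
$$\langle\mu^\gamma,\sigma(Xw)\rangle\le\sigma(\langle p,w\rangle)/\|p\|\le\|w\|\qquad(\gamma\ge1).\tag{4}$$

- **A1: $\mu^1$ is feasible.** Let $\gamma\ge1$ be the largest number for which $\mu^\gamma$ is feasible. By (4) and maximality, some unit $u$ has $\langle\mu^\gamma,\sigma(Xu)\rangle=-1$. Take $y^\varepsilon=e_1-\varepsilon\sigma(Xu)$.
- **A2: $\mu^1$ is not feasible.** Some unit $u$ has $\langle\mu^1,\sigma(Xu)\rangle=-1-\kappa$ with $\kappa>0$. Let $y^\varepsilon$ agree with $e_1$ on $\{1\}\cup B$ and with $-\varepsilon\sigma(Xu)$ elsewhere.

**Obtuse cases.** Suppose that no two inputs form an acute angle. Appendix B shows that, after relabelling, $\rho=-\langle x_1,x_2\rangle$ is positive and one of the following holds.

- **O1: $\rho<1/2$.** Take $S=\{1\}$ and $y^\varepsilon=\mathbf 1_S+\varepsilon e_2$.
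- **O2: $x_3$ is orthogonal to $x_1$ and $x_2$.** Take $S=\{1,3\}$ and $y^\varepsilon=\mathbf 1_S+\varepsilon e_2$.

In all cases, $y\in\mathcal Y_\varepsilon$ implies $\|y-\mathbf 1_S\|_\infty\le2\varepsilon$ for small $\varepsilon$.

**Assumption 1.** *At initialisation, no $z_{j1}$ vanishes, and some positive neuron is active on every $x_k$ with $k\in S$.*

This has probability at least $1-(7/8)^m$. We choose $\varepsilon$ small first and $\lambda$ small afterwards. A quantity is *negligible* if it is $O(\lambda^b)$ for some $b>0$. The implied constant may depend on $\bar\theta$ and $\varepsilon$, but not on the time, the flow or $y\in\mathcal Y_\varepsilon$. For a set $J$ of neurons, let $A_J=(\sum_{j\in J}a_j^2)^{1/2}$.

### 4.2 Training dynamics

**A global Łojasiewicz inequality.** The following lemma holds for arbitrary inputs and at all scales.

**Lemma 3.** *There is a finite family $\mathcal F$ of subspaces of $\mathbb R^n$, depending only on the inputs, such that almost everywhere*
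$$\min_{E\in\mathcal F}\Big|L(\theta)-\tfrac12\operatorname{dist}(y,E)^2\Big|\le C\|\dot\theta\|^{4/3}.$$

The remaining lemmas suppose Assumption 1 and $y\in\mathcal Y_\varepsilon$.

**Leaving the origin.** Let $\Lambda=\ln(1/\lambda)$, and let $T_0$ be the first time at which $N=1/(200n)$.

**Lemma 4 (First phase).**

1. *On $[0,T_0]$, a positive neuron active on $x_k$ with $k\in S$ satisfies $\dot z_{jk}\ge a_j/2$, and so stays active.*
2. *On $[0,T_0]$, growth rates are at most $0.01$ for negative neurons, and at most $\sqrt q+0.01$ for positive neurons active on $q$ inputs of $S$.*
3. *$T_0\le1.02\,\Lambda/\sqrt{|S|}$.*
4. *For all $t\ge T_0$, $\sum_{k\in S}h_k\ge c$.*

**Fitting the large labels.** The large labels are fitted while the neurons needed for the small ones are still small.

**Lemma 5 (Second phase, acute cases).** *There is $T\in[T_0,T_0+C\varepsilon^{-3}]$ such that $\|r^T\|\le C\varepsilon$ and all negative neurons are negligible on $[0,T]$.*

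**Lemma 6 (Second phase, obtuse cases).** *At all times $\alpha_{jk}\ge-O(\lambda)$. Let $J$ be the set of positive neurons active on $x_2$ at convergence. There is $T$ such that $\|r^T\|\le C\varepsilon$ and $A_J^T\le C\varepsilon$.*

**Fitting the small labels.** Late neurons can reach size $\sqrt\varepsilon$, but their coordinates on $S$ remain of order $\varepsilon$.

**Lemma 7 (Last phase).** *If $\|r^T\|\le C\varepsilon$ and $A_J^T\le C\varepsilon$, then*
$$\sup_{t\ge T}A_J^t\le C\sqrt\varepsilon,\qquad \sum_{j\in J}(\alpha_{jk}^\infty)^2\le C\varepsilon^2\quad(k\in S).$$

Case A2 also needs a one-sided bound on $B$. This is the only step at which $\varepsilon^*$ depends on $\bar\theta$.

**Lemma 8.** *In Case A2 there is $C_0$, depending on the inputs and $\bar\theta$, such that for $\varepsilon\le1/C_0$,*
$$\sum_{j:\,s_j=-1}\sigma(\alpha_{jk}^\infty)^2\le C_0\varepsilon^{3/2}\qquad(k\in B).$$

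## 5 Examples

The constant in Theorem 2 must depend on the inputs, even when the flow interpolates. The following dataset is a linearly independent analogue of the example of Boursier and Flammarion (2024).

**Proposition 1.** *Let $0<\omega\le0.1$ and*
$$x_1=(1,-0.1,0),\quad x_2=(1,0,\omega),\quad x_3=(1,0.1,0),\qquad y=(1,\,1.1,\,1).$$
*With probability at least $1-(3/4)^m$, every flow converges to zero loss for small $\lambda$, and*
$$\liminf_{\lambda\to0}\tfrac12\|\theta^\infty\|^2\ge \frac{R(y)}{31\,\omega}.$$

The difference also affects generalisation. Let $x=(\xi,\xi',1)\in\mathbb R^d$, where $\xi$ is uniform on $[-1,1]$ and $\xi'$ is an independent uniform unit vector. Let the label be $2-|\xi|$. The best constant predictor has mean squared error $1/12$.

**Proposition 2.** *Take $n\le d-2$ independent samples. Minimum norm interpolators have expected test error $O(n^{-1/2})$, uniformly in $d$. In contrast, almost surely, for every width and every $\bar\theta$,*
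$$\liminf_{\lambda\to0}\ \inf_{t\ge0}\ \mathbb E_x\big(h_{\theta^t}(x)-2+|\xi|\big)^2\ge\tfrac1{12}.$$

## 6 Conclusion and perspectives

For five or more independent unit inputs, selecting the minimum norm for almost all labels is equivalent to orthogonality. Outside that case the norm remains controlled, but the order in which labels are fitted constrains the solution. Two questions remain: the converse for linearly dependent inputs, and the size of the constant in Theorem 2 for well-conditioned ones.

# Appendix

## A Main proofs

Throughout, $V=\|\dot\theta\|$.

### A.1 Preliminaries: proofs of Lemmas 1 and 2

An absolutely continuous function $z$ has $\dot z=0$ almost everywhere on $\{z=0\}$. Hence $\frac d{dt}\sigma(z_{jk})=\tau_{jk}\dot z_{jk}$, and (1) gives $\dot L=-V^2$. Equation (1) also shows that $a_j^2-\|w_j\|^2$ is constant and that $\dot a_j=\langle r,\sigma(Xw_j)\rangle$. Since $r$ is bounded, $|\dot a_j|$ is at most a constant times $|a_j|$, so $a_j$ never vanishes. This proves Lemma 1.

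For independent inputs, $\|D_j\|\ge c\,\tau_{jk}|r_k|$. Moreover $V^2\ge\sum_ja_j^2\|D_j\|^2$ and $|h_k|\le\|x_k\|\sum_{j:z_{jk}>0}a_j^2$. This gives the inequalities of Lemma 2. Its last claim follows from $\int_0^\infty V^2<\infty$. ∎

### A.2 Length of trajectories: proofs of Lemma 3 and Theorems 2 and 3

**Proof of Lemma 3.** For a sign pattern $\pi\in\{-,0,+\}^n$, let $W_\pi$ be the subspace of $\mathbb R^d$ orthogonal to all $x_k$ with $\pi_k=0$. Define $M_\pi:W_\pi\to\mathbb R^n$ by $(M_\pi w)_k=\langle w,x_k\rangle$ if $\pi_k=+$, and $0$ otherwise. Let $E_\pi$ be its range. The family $\mathcal F$ consists of all sums of spaces $E_\pi$, including $\{0\}$.

If $Xw_j$ has pattern $\pi$, then $\sigma(Xw_j)\in E_\pi$, and the projection of $D_j$ onto $W_\pi$ is $M_\pi^*r$. Let $N_\pi$ be the sum of $a_j^2$ over these neurons. Then
$$V^2\ge\sum_\pi N_\pi\|M_\pi^*r\|^2 .$$

Fix $\eta>0$. Let $E$ be the sum of the $E_\pi$ with $N_\pi\ge\eta$, and let $P$ be the orthogonal projection onto $E$. The quadratic forms $\|Pr\|^2$ and $\sum_{N_\pi\ge\eta}\|M_\pi^*r\|^2$ have the same kernel, and only finitely many such pairs of forms occur. Therefore
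$$\|Pr\|^2\le CV^2/\eta .$$

Let $g\in\mathbb R^n$ be the output of the neurons whose pattern has $N_\pi<\eta$. Their total $\sum a_j^2$ is at most $3^n\eta$. Hence $\|g\|\le C\eta$ and, summing over these neurons,
$$|\langle r,g\rangle|=\Big|\sum a_j\dot a_j\Big|\le C\sqrt\eta\,V.$$
Since $h-g\in E$, we have $\operatorname{dist}(y,E)^2=\|r+g\|^2-\|P(r+g)\|^2$. It follows that
$$\big|\,\|r\|^2-\operatorname{dist}(y,E)^2\big|\le C\big(\sqrt\eta\,V+\eta^2+V^2/\eta\big).$$
Take $\eta=V^{2/3}$, or let $\eta\to0$ if $V=0$. ∎

**Proof of Theorem 2.** Put $\ell_E=\frac12\operatorname{dist}(y,E)^2$. At almost every time where $L$ equals some $\ell_E$, we have $V^2=-\dot L=0$. At almost every other time, Lemma 3 gives
$$V=\frac{-\dot L}{V}\le-C\dot L\sum_{E\in\mathcal F}|L-\ell_E|^{-3/4}.$$
The integral of $|\ell-\ell_E|^{-3/4}$ over an interval of length $\Delta$ is at most $8\Delta^{1/4}$. Changing variables proves (3).

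The trajectory thus has finite length and converges. Moreover $\|\theta^t\|\le\|\theta^0\|+CL(\theta^0)^{1/4}$, and $L(\theta^0)\to\frac12\|y\|^2$ as $\lambda\to0$. Finally, any interpolator satisfies $\|y\|\le\|X\|\sum_j|a_j|\|w_j\|$, so $\|y\|\le\|X\|R(y)$. ∎

We record one more consequence. Since $L$ is monotone, Lemma 3 places the times with $V\le v$ in $|\mathcal F|$ intervals, on each of which $L$ varies by at most $Cv^{4/3}$. By (3),
$$\int_{\{V\le v\}}V\le Cv^{1/3}\qquad(v>0).\tag{5}$$

**Proof of Theorem 3.** A negative neuron has growth rate at most $C\sum_k\sigma(-r_k)$. If $r_k<0$, then $h_k>y_k$, so Lemma 2 gives $\sigma(-r_k)\le CV/\sqrt{y_k}$. Integrate and use (3). The sum of the positive neurons is convex. ∎

### A.3 Phase 1: proof of Lemma 4

On $[0,T_0]$ we have $\|h\|_1\le nN\le0.005$. For small $\varepsilon$, therefore, $\|r-\mathbf 1_S\|_1\le0.01$, and $D_j$ is within $0.01$ of $\sum_{k\in S}\tau_{jk}x_k$. The inputs indexed by $S$ are orthonormal, so points 1 and 2 follow.

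Let $\bar x=|S|^{-1/2}\sum_{k\in S}x_k$. The neuron of Assumption 1 satisfies
$$\frac d{dt}\langle w_j,\bar x\rangle\ge(\sqrt{|S|}-0.01)\,a_j\ge(\sqrt{|S|}-0.01)\langle w_j,\bar x\rangle,$$
which gives point 3.

The parameters move by at least $c$ before $T_0$. By (3), $L(\theta^t)\le L(\theta^0)-c$ for $t\ge T_0$. Since $L(\theta^t)\ge\frac12\|y\|^2-\langle y,h\rangle$ and $L(\theta^0)=\frac12\|y\|^2+O(\lambda^2)$, we get $\langle y,h\rangle\ge c$. As $\|h\|\le C$, point 4 follows for small $\varepsilon$. ∎

### A.4 Phase 2: proofs of Lemmas 5 and 6

If $\|r^T\|\le C\varepsilon$, then $h_k\ge1/2$ for $k\in S$ at all later times. So (3) and Lemma 2 give
$$\int_T^\infty V\le C\sqrt\varepsilon,\qquad \int_T^\infty|r_k|\le C\sqrt\varepsilon\quad(k\in S).\tag{6}$$
Growth rates are also bounded by $C$ in absolute value at all times.

**Proof of Lemma 5.** Let $T>T_0$ be the first time at which $\|r\|_\infty\le4\varepsilon$. At each time in $[T_0,T)$, some $|r_k|$ exceeds $4\varepsilon$. If $k\neq1$, then $|h_k|\ge2\varepsilon$. If $k=1$, then $h_1\ge c$. Lemma 2 gives $V^2\ge c\varepsilon^3$, hence $T-T_0\le C\varepsilon^{-3}$.

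By Lemma 4, negative neurons are $O(\lambda^{0.98})$ on $[0,T_0]$. On $[T_0,T]$ they grow by a factor independent of $\lambda$. ∎

**Proof of Lemma 6.**

*First step: lower bound on the coordinates.* The matrix $K$ is positive definite with nonpositive off-diagonal entries, so $K^{-1}$ has nonnegative entries (Berman and Plemmons, 1994, Chapter 6). Thus $q=K^{-1}(1,\dots,1)^\top$ has positive entries. Choose $M>0$ of order $\lambda$ with $\alpha^0_{jk}>-Mq_k$ for all $j,k$.

Suppose that equality holds for a first time, at $(j,k)$. Then $z_{jk}\le-M(Kq)_k<0$. By (2), $\alpha_{jk}$ is constant near that time, a contradiction. Hence $\alpha_{jk}\ge-O(\lambda)$, and at all times
$$z_{jk}\le\alpha_{jk}+O(\lambda),\qquad z_{j2}\le\alpha_{j2}-\rho\,\alpha_{j1}+O(\lambda).\tag{7}$$

*Second step: only early neurons grow.* Let $T$ be the first time at which
$$\min_{k\in S}r_k\le4\varepsilon/\rho\qquad\text{or}\qquad\max_{k\notin S}|h_k|\ge\varepsilon^2 .$$
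Before $T$, we have $0<r_2\le2\varepsilon$, and $-3\varepsilon^2<r_k<0$ for $k\notin S\cup\{2\}$. If $T>T_0$, Lemmas 2 and 4 give $V\ge c\varepsilon$ on $[T_0,T]$. In any case $T\le T_0+C\varepsilon^{-2}$.

Let $t_*=\Lambda/(2\sqrt{|S|})$. By Lemma 4, all neurons are negligible until $t_*$, so $t_*<\min(T,T_0)$. Call a neuron *early* if it is positive and active on all of $S$ at $t_*$. By Lemma 4, for any other neuron, the increase of $\ln|a_j|$ up to any time before $T_0$ is at most
$$T_0(\sqrt{|S|}+0.01)-t_*(\sqrt{|S|}-\sqrt{|S|-1})\le0.9\,\Lambda .$$
These neurons are therefore negligible on $[0,T]$.

*Third step: direction of the early neurons.* Let $j$ be early and $t\in[t_*,T]$. For $k\in S$, we have $\dot z_{jk}\ge a_j(r_k-2\varepsilon)>0$, so $j$ stays active on $S$. Moreover,
$$\dot z_{j2}\le a_j(2\varepsilon-\rho r_1+C\varepsilon^2)\le-\varepsilon a_j .$$
The coordinate $\alpha_{j2}$ increases only while $z_{j2}\ge0$, and at rate at most $2\varepsilon a_j$. Its total increase is thus at most $2\sigma(z_{j2}^{t_*})$, which is negligible. For $k\notin S\cup\{2\}$, $\alpha_{jk}$ does not increase.

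Hence $\alpha_{jk}$ is negligible for all $k\notin S$, and so is $h_k$, by (7). The first condition must then be the one that defines $T$. Writing a subscript $S$ for restriction to $S$, we also have $h_S=\sum_{j\text{ early}}a_j\alpha_{jS}$ up to a negligible term.

If $|S|=2$, let $\nu\in\mathbb R^S$ be a unit vector orthogonal to $y_S$. By (2),
$$\frac12\frac d{dt}\sum_{j\text{ early}}\langle\alpha_{jS},\nu\rangle^2=-\langle h_S,\nu\rangle\sum_{j\text{ early}}a_j\langle\alpha_{jS},\nu\rangle=-\langle h_S,\nu\rangle^2+\text{negligible}.$$
The sum is negligible at $t_*$ and $T=O(\Lambda)$, so it stays negligible. Thus the early $\alpha_{jS}$, and with them $h_S$ and $r_S$, are proportional to $y_S$ up to negligible terms. For both values of $|S|$, we conclude that $\|r^T\|\le C\varepsilon$ and that
$$a_j^T\le2\alpha_{j1}^T+\text{negligible}\qquad\text{for early }j.$$

*Fourth step: the set $J$.* For early $j\in J$, let $t_j\ge T$ be the first time at which $z_{j2}\ge0$. The coordinate $\alpha_{j2}$ is constant on $[T,t_j]$, so (7) shows that $\alpha_{j1}^{t_j}$ is negligible. By (2),
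$$a_j^T\le2\int_T^\infty a_j|r_1|+\text{negligible}.$$
This holds trivially for the other $j\in J$. Minkowski's inequality and (6) now give
$$A_J^T\le C\sqrt\varepsilon\,(A_J^T+C\sqrt\varepsilon)+\text{negligible}.$$
Hence $A_J^T\le C\varepsilon$. ∎

### A.5 Final phase: proofs of Lemm 7 and 8

**Proof of Lemma 7.** The first bound follows from (6). For $k\in S$, (2) and Minkowski's inequality give
$$\Big(\sum_{j\in J}(\alpha_{jk}^\infty)^2\Big)^{1/2}\le CA_J^T+\sup_{t\ge T}A_J^t\int_T^\infty|r_k|\le C\varepsilon .\qquad∎$$

**Proof of Lemma 8.** Here $c_0,C_0$ may depend on the inputs and $\bar\theta$. Take $T$ from Lemma 5, and let $I\ne\emptyset$ be the set of positive neurons initially active on $x_1$. We first prove that, for $t\ge T$,
$$a_j\ge c_0\quad(j\in I),\qquad a_j\le e^{-c_0/\varepsilon}\quad(j\notin I,\ s_j=1).\tag{8}$$

*First step: a monotone quantity.* For positive neurons $i,j$, put
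$$Q_{ij}=a_ia_j-\langle w_i,w_j\rangle=\tfrac12a_ia_j\|\mathsf w_i-\mathsf w_j\|^2 .$$
This quantity is conserved in linear networks (Du et al., 2018). Here (1) gives
$$\dot Q_{ij}=\sum_kr_k(\tau_{ik}-\tau_{jk})(a_jz_{ik}-a_iz_{jk}),$$
and the coefficient of each $r_k$ is nonnegative. On $[0,T]$ we have $r_k<0$ for $k\ne1$, because $y_k<-\varepsilon^2$ and negative neurons are negligible. So $Q_{ij}$ does not increase while both neurons are active on $x_1$.

*Second step: sizes at $T_0$.* Fix $i\in I$. For a positive neuron $j$, let $t_j$ be the minimum of $T_0$ and $\inf\{t:z_{j1}>0\}$. Before $t_j$, $a_j$ does not increase.

On $[t_j,T_0]$, Lemma 4 gives $\dot z_{j1}\ge a_j/2\ge z_{j1}/2$. As growth rates are bounded, this implies $a_j^t\ge c\,a_j^{t_j}e^{(t-t_j)/2}$, and likewise for $i$. The first step then yields
$$\Big|\frac d{dt}\ln\frac{a_j}{a_i}\Big|\le C\|\mathsf w_i-\mathsf w_j\|\le Ce^{-(t-t_j)/2}.$$
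Thus $a_j/a_i$ changes by a bounded factor on $[t_j,T_0]$.

For $j\in I$ we have $t_j=0$. For $j\notin I$, the direction $\mathsf w_j$ moves at speed at most $C\varepsilon$ until time $\min(t_j,1/\varepsilon)$, since $h$ is then negligible. So $t_j\ge c_0/\varepsilon$, and the exponential growth of $a_i$ gives $a_j^{T_0}\le C_0e^{-c_0/\varepsilon}$. Since $N^{T_0}=1/(200n)$, it follows that $a_j^{T_0}\ge c_0$ for all $j\in I$.

*Third step: proof of (8).* By Lemmas 2 and 4, $\int_{T_0}^\infty|r_1|\le C$. For $k\ne1$, $r_k$ can be positive only after $T$, and then $|h_k|\ge\varepsilon^2$. Lemma 2 and (6) give $\int\sigma(r_k)\le C\varepsilon^{-1/2}$. After $T_0$, positive neurons therefore grow by a factor at most $\exp(C\varepsilon^{-1/2})$. This proves the second half of (8).

On $[T_0,T]$, whose length is bounded independently of $\lambda$, the neurons of $I$ have size bounded below independently of $\lambda$. While they are all active on $x_1$, we have $Q_{ij}=O(\lambda^2)$, so their directions agree up to $O(\lambda)$. Since $h_1\ge c$ and $N\le C$, they then all satisfy $\langle\mathsf w_j,x_1\rangle\ge c$. They thus stay active, and their ratios change negligibly. Hence $a_j^T\ge c_0$ on $I$, and (6) completes the proof of (8).

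*Fourth step: conclusion.* Let $k\in B$ and $t\ge T$. If a neuron of $I$ is active on $x_k$, Lemma 2 gives $|r_k|\le C_0V$. Otherwise (8) gives $h_k\le\varepsilon^2$. In both situations,
$$\sigma(-r_k)\le C_0V+3\varepsilon^2 .$$
A negative neuron satisfies $\dot\alpha_{jk}\le|a_j|\sigma(-r_k)$ and $|\dot\alpha_{jk}|\le C\|\dot w_j\|$. Fix $v>0$. Use the first bound when $V>v$, which by (6) holds for a total time at most $C\sqrt\varepsilon/v$. Use the second bound and (5) when $V\le v$. With Lemma 7 applied to the negative neurons,
$$\Big(\sum_{s_j=-1}\sigma(\alpha_{jk}^\infty)^2\Big)^{1/2}\le Cv^{1/3}+C_0\sqrt\varepsilon\Big(\sqrt\varepsilon+\frac{\varepsilon^{5/2}}v\Big)+\text{negligible}.$$
Take $v=\varepsilon^{9/4}$. ∎

## B On the minimum norm problem: proof of Theorem 1

### B.1 The four cases

Suppose that there is no acute pair and that O1 does not apply. Join two inputs when they are not orthogonal; their inner product is then at most $-1/2$.

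The inputs of a cycle would sum to a vector of squared norm at most $0$. So would twice a vertex plus four of its neighbours. By independence, the graph is a forest with degrees at most $3$. It has an edge, hence a leaf $x_2$ with a neighbour $x_1$. At most four vertices are equal or adjacent to one of these two. As $n\ge5$, Case O2 applies.

If $\|K-I\|\le1/3$, the only possible obtuse case is O1, for any $n\ge2$. The only possible acute case is A1. Indeed, $1\ge\|p\|^2\ge\frac23(1+\|\beta\|^2)$ gives $\|\beta\|\le1$, so that
$$\Big(\sum_k\beta_k\sigma(\langle w,x_k\rangle)\Big)^2\le\tfrac43\|\beta\|^2\|w\|^2\le\|p\|^2\|w\|^2 .$$

### B.2 Preliminaries

Suppose Assumption 1. All labels exceed $\varepsilon^2$ in absolute value, so by Lemma 2 a limit with $L<\varepsilon^4/2$ interpolates. Assume, for a contradiction, that $\theta^\infty$ interpolates and that
$$N\le R(y)+\varepsilon^2\le R(y^\varepsilon)+C\varepsilon^2.\tag{9}$$
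From now on, all quantities are taken at convergence. For feasible $\mu$,
$$\sum_ja_j^2\big(1-s_j\langle\mu,\sigma(X\mathsf w_j)\rangle\big)=N-\langle\mu,y\rangle,\tag{10}$$
and every term on the left is nonnegative.

If a unit vector $w$ has $\langle\mu,\sigma(Xw)\rangle=s\in\{\pm1\}$, it minimises $\|w\|-s\langle\mu,\sigma(Xw)\rangle$. First-order optimality gives
$$w=s\sum_k\tau_k\mu_kx_k,\qquad\tau_k\in\partial\sigma(\langle w,x_k\rangle).\tag{11}$$

### B.3 Case A1

Write $\mu=\mu^\gamma$. We claim that every unit $w$ with $\langle\mu,\sigma(Xw)\rangle=-1$ has $\alpha_1(w)\ne0$.

Otherwise $\tau_1=0$ in (11). Then $\langle w,x_1\rangle\le0$, and $w$ is a nonnegative combination of $(x_k)_{k\in B}$. In particular $\langle p,w\rangle=0$, so
$$\langle\mu,Xw\rangle=(1-\gamma)\langle w,x_1\rangle/\|p\|\ge0 .$$
As $\sigma(-z)=\sigma(z)-z$, we obtain $\langle\mu,\sigma(-Xw)\rangle\le-1$, and feasibility forces equality. By (11), $-w$ also has nonnegative coordinates on $B$. Hence $w=0$, which proves the claim.

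By compactness, $1+\langle\mu,\sigma(Xw)\rangle+\alpha_1(w)^2\ge c$ on the unit sphere. The network
$$x\mapsto\sigma(\langle p,x\rangle)/\|p\|^2-\varepsilon\sigma(\langle u,x\rangle)$$
shows that $R(y^\varepsilon)\le1/\|p\|+\varepsilon=\langle\mu,y^\varepsilon\rangle$. By (9), the right side of (10) is at most $C\varepsilon^2$. Together with Lemmas 5 and 7, this gives
$$\sum_{s_j=-1}a_j^2\le C\varepsilon^2 .$$
But $u$ is active on some $x_k$ with $k\in B$, and fitting $y_k\le-c\varepsilon$ requires $\sum_{s_j=-1}a_j^2\ge c\varepsilon$. This is a contradiction.

### B.4 Case A2

Choose $q\in\mathbb R^d$ such that $Xq$ agrees with $\sigma(Xu)$ on $\{1\}\cup B$ and vanishes elsewhere. The network
$$x\mapsto\sigma\big(\langle p/\|p\|^2+\varepsilon q,x\rangle\big)-\varepsilon\sigma(\langle u,x\rangle)$$
fits $y^\varepsilon$, and $\langle p,q\rangle/\|p\|=-1-\kappa$. Expanding its norm and using (9),
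$$N\le1/\|p\|-\kappa\varepsilon+C\varepsilon^2.$$

Let $h^-=\sum_{s_j=-1}|a_j|\sigma(Xw_j)$. Applying (4) to the positive neurons gives
$$N\ge\langle\mu^1,y+h^-\rangle\ge1/\|p\|-C\varepsilon^2-C\sum_{k\in B}h_k^- .$$
Lemmas 5 and 7 give $\sum_{s_j=-1}a_j^2\le C\varepsilon$. Therefore
$$\sum_{k\in B}h_k^-\ge c\varepsilon,\qquad N\ge1/\|p\|-C\varepsilon.\tag{12}$$

Let $\mu$ be feasible with $\langle\mu,y\rangle=R(y)$. By (9) and (12), $\mu_1\ge1/\|p\|-C\varepsilon$. Any feasible vector with first entry at least $1/\|p\|$ has $k$-th entry at most $-\beta_k/\|p\|$ for $k\in B$, by (11) applied to $p/\|p\|$. By compactness, for small $\varepsilon$,
$$\mu_k\le-\beta_k/(2\|p\|)\qquad(k\in B).\tag{13}$$

For $k\in B$, a unit vector $w$, and feasible $\mu$ satisfying (13), put
$$G_k(\mu,w)=1+\langle\mu,\sigma(Xw)\rangle+\sigma(\alpha_k(w))^2 .$$
This function is continuous and nonnegative. By (11), it is positive whenever $\langle w,x_k\rangle>0$. So for every $\eta>0$, compactness gives $C_\eta$ such that
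$$\sigma(\langle w,x_k\rangle)\le\eta+C_\eta G_k(\mu,w).$$
Sum over the negative neurons with weights $a_j^2$. By (9), (10) and Lemma 8,
$$h_k^-\le C\eta\varepsilon+C_\eta(\varepsilon^2+C_0\varepsilon^{3/2}).$$
Taking $\eta$ small and then $\varepsilon$ small contradicts (12).

### B.5 Cases O1 and O2

Let $\mu=\mathbf 1_S/\sqrt{|S|}+e_2$, and take $J$ from Lemma 6. A positive neuron outside $J$ has $\langle\mu,\sigma(Xw_j)\rangle\le a_j$. By (7), a neuron in $J$ has
$$\langle\mu,\sigma(Xw_j)\rangle\le a_j+\sum_{k\in S}|\alpha_{jk}|+O(\lambda).$$
Negative neurons contribute nonpositively to $\langle\mu,y\rangle$. Lemma 7 and the Cauchy–Schwarz inequality give
$$N\ge\langle\mu,y\rangle-C\varepsilon^{3/2}\ge\sqrt{|S|}+\varepsilon-C\varepsilon^{3/2}.\tag{14}$$

In Case O1, $x_1+2\rho x_2$ is a unit vector, and the network
$$x\mapsto\Big(1-\frac{\varepsilon(1-2\rho^2)}\rho\Big)\sigma(\langle x_1,x\rangle)+\frac\varepsilon\rho\,\sigma(\langle x_1+2\rho x_2,x\rangle)$$
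fits $y^\varepsilon$. Hence $R(y^\varepsilon)\le1+2\rho\varepsilon$, with $2\rho<1$.

In Case O2, the network
$$x\mapsto\sigma\Big(\Big\langle x_1+\frac{x_3}{1+\varepsilon},x\Big\rangle\Big)+\varepsilon\,\sigma\Big(\Big\langle x_2+\frac{x_3}{1+\varepsilon},x\Big\rangle\Big)$$
fits $y^\varepsilon$. Hence $R(y^\varepsilon)\le\sqrt{(1+\varepsilon)^2+1}\le\sqrt2+\varepsilon/\sqrt2+\varepsilon^2$.

In both cases, (14) contradicts (9) for small $\varepsilon$. The bound on $\varepsilon$ depended on $\bar\theta$ only in Case A2. With Section B.1, this proves Theorem 1. ∎

## C On the examples

**Proof of Proposition 1.** With the stated probability, some positive neuron is initially active on $x_2$. All entries of $K$ lie in $[0.99,1.01]$. While $\max_kh_k<0.9$, all residuals exceed $0.1$. During this period, that neuron grows exponentially and negative neurons shrink. So $\max_kh_k$ reaches $0.9$ at a finite time $T$.

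For positive $j$, $w_j^T-w_j^0$ is a nonnegative combination of the inputs, and
$$h_k^T=\sum_{s_j=1}a_j^T\langle w_j^T-w_j^0,x_k\rangle+O(\lambda).$$
Thus $\min_kh_k^T\ge0.9\cdot\frac{0.99}{1.01}-O(\lambda)$, and $\|r^T\|<1$. Since all labels are at least $1$, Lemma 2 shows that the limit interpolates.

By Theorem 3, the limit is convex and $N$-Lipschitz up to $O(\lambda^2)$. The midpoint of $x_1$ and $x_3$ is at distance $\omega$ from $x_2$, so $1.1\le1+N\omega+O(\lambda^2)$. On the other hand, the network $1.1\,\sigma(x^{(1)})-\sigma(x^{(2)})-\sigma(-x^{(2)})$, written in the coordinates of $x$, interpolates. Hence $R(y)\le3.1$. ∎

**Proof of Proposition 2.** The target is $2\sigma(1)-\sigma(\xi)-\sigma(-\xi)$, so $R(y)\le4$. On inputs of norm at most $\sqrt3$, networks with $\sum_j|a_j|\|w_j\|\le4$ are uniformly bounded. Their Rademacher complexity is $O(n^{-1/2})$, independently of dimension and width (Bach, 2017). The first claim follows by the contraction inequality.

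The inputs are almost surely independent and the labels are positive. By Theorem 3, it suffices to bound the error of a convex function $f$. The map
$$s\mapsto\tfrac12\,\mathbb E\big[f(s,\xi',1)+f(-s,\xi',1)\big]$$
is even and convex, hence nondecreasing on $[0,1]$. So $f(x)$ has nonpositive covariance with $2-|\xi|$, and its mean squared error is at least $\operatorname{Var}(|\xi|)=1/12$. ∎
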